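# DISCOUNTING BREAKS LAST-ITERATE CONVERGENCE OF SCALE-INVARIANT REGRET MATCHING IN MATRIX GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Radial IREG-PRM$^+$ is a scale-invariant regret-matching algorithm that multiplies its regret vector by $((t+1)/t)^\alpha$ in round $t$. Its last iterate is known to converge in zero-sum matrix games for $0<\alpha\le1/2$. Practical solvers rescale regrets in the opposite direction: linear discounting is the case $\alpha=-1$. We study all real exponents and prove that the last iterate converges in every matrix game if and only if $0\le\alpha\le1/2$. For every $\alpha<0$, there is a $5\times5$ game with a unique equilibrium in which both players, from the standard initialization, put probability at least $1/5$ on a strictly dominated action infinitely often. We also find a sharp threshold at $\alpha=-1/10$ for symmetric self-play in Rock–Paper–Scissors near the critical regret norm. For $-1/10<\alpha<0$, the largest exploitability gap in $[T,2T]$ is $\Theta(T^{-(1+10\alpha)/3})$, whereas the smallest is $\exp(-\Theta(T^{(1-20\alpha)/3}))$. For $\alpha<-1/10$, arbitrarily small oscillations grow to constant size.

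## 1 INTRODUCTION

Regret matching (RM) (Hart & Mas-Colell, 2000) plays each action in proportion to its positive cumulative regret. It needs no learning rate and is unaffected by the scale of the payoffs. Modern solvers add prediction of the next utility vector (Farina et al., 2021) and discounting of old regrets (Brown & Sandholm, 2019), sometimes together (Xu et al., 2024).

Prediction now comes with last-iterate guarantees. Zhang et al. (2026) designed a prediction step that preserves the norm of the regret vector. Anonymous (2026) combined it with the radial factor $((t+1)/t)^\alpha$ and proved non-asymptotic last-iterate convergence of the resulting algorithm, Radial IREG-PRM$^+$, for $0<\alpha\le1/2$. For negative $\alpha$, the same factor is a discount, and at $\alpha=-1$ it is exactly the factor $t/(t+1)$ of Linear CFR. This suggests the following question.

> *For which real radial exponents does the last iterate converge, and what does it do when expansion is replaced by discounting?*

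The regret norm acts as an inverse step size. Discounting shrinks it, but any resulting oscillation creates prediction errors that enlarge it again. Since the discount per round vanishes, one might expect these effects to balance at a gap of order $t^{-1/2}$. We show that the dynamics can instead alternate between long quiet periods and bursts, and that the bursts need not decay. Our contributions are as follows.

1. **The exact range of exponents.** The last iterate converges in every matrix game if and only if $0\le\alpha\le1/2$. The main part is a counterexample for every negative exponent, however close to zero (Section 5).
2. **A sharp threshold with exact rates.** Near the critical regret norm in Rock–Paper–Scissors, bursts decay for $-1/10<\alpha<0$ and grow for $\alpha<-1/10$. We determine the exponents of both the peaks and the troughs (Section 6).
3. **A guarantee for arbitrary schedules.** We bound the weighted sum of squared gaps for every radial schedule. In particular, the default factor $t^{3/2}/(t^{3/2}+1)$ of Discounted CFR preserves convergence, although $t/(t+1)$ does not (Section 4).

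## 2 Related Works

**Regret Matching Algorithm.** The last iterates of RM$^+$ and predictive RM$^+$ can cycle (Cai et al., 2025). The norm-preserving prediction of Zhang et al. (2026) removes this problem when there is no radial factor. Sullins & Kash (2026) prove square-summable gaps with previous-utility prediction. Nguyen et al. (2026) and Li & Huang (2026a) prove convergence to a single equilibrium for alternating and extragradient updates, respectively. Li & Huang (2026b) obtain local linear rates and identify the step-size threshold $1/\sqrt3$ used below. These results rely on a nondecreasing regret norm, which discounting destroys. Section 4 adapts the norm-growth argument of Sullins & Kash and the equilibrium pairing of Nguyen et al.; we claim no novelty for convergence at $\alpha\in[0,1/2]$.

**Edge of Stability and Delayed Bifurcation.** Adaptive optimizers with a constant forgetting factor operate near their stability threshold and produce loss spikes (Cohen et al., 2022; Bai et al., 2025; Fong & Yang, 2026). The delay of instability under a slowly moving parameter is classical (Neishtadt, 1987), and our counterexample exploits it. The leading part of our Lyapunov function has the form of the conserved quantity in the self-stabilization model of Damian et al. (2023). Our threshold and rates are determined by the next order.

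## 3 PRELIMINARY

**Matrix Games.** For a payoff matrix $A$ and a profile $z=(x,y)$, let $\mathrm{Gap}(z)=\max_j(Ay)_j-\min_k(A^\top x)_k$. In self-play, the players observe $u_x^t=Ay^t$ and $u_y^t=-A^\top x^t$. Unmarked norms are Euclidean.

**Radial IREG-PRM$^+$ Algorithm.** Fix a positive schedule $g_t$ with $g_1=1$, and let $\lambda_t=g_{t+1}/g_t$. Exponent $\alpha$ means $g_t=t^\alpha$. Each player has a full-support anchor and starts from $R^1=0$. Write $S^t=\|R^t\|$ and $\sigma^t=S^t/g_t$. If $S^t=0$, the player plays the anchor and sets $m^t=Q^t=0$. Otherwise it is *active*, sets $m^t=u^{t-1}$, and plays
$$z^t=Q^t/\|Q^t\|_1,\qquad Q^t=[R^t+m^t-\gamma^t\mathbf 1]_+,$$
where $\gamma^t$ is determined by $\|Q^t\|=S^t$. In both cases it then updates
$$E^t=u^t-m^t-\langle u^t-m^t,z^t\rangle\mathbf 1,\qquad H^t=[Q^t+E^t]_+,\qquad R^{t+1}=\lambda_tH^t .$$
This is Algorithm 1 of Anonymous (2026), with the schedule left free. The next facts come from that paper and Zhang et al. (2026).

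**Lemma 3.1.** *For an active player, let $\delta=\langle m,z\rangle-\gamma$. Then $m-\gamma\mathbf 1\le Q-R$, and*
$$\delta=\frac{\|Q-R\|^2}{2\|Q\|_1},\qquad H\ge R+u-\langle u,z\rangle\mathbf 1+\delta\mathbf 1,\qquad \|H-Q\|^2\le\|H\|^2-S^2\le\|E\|^2. \tag{1}$$
*In particular, $\sigma^t$ is nondecreasing.*

*Proof.* The inequality $m-\gamma\mathbf 1\le Q-R$ is an equality on the support of $Q$, so $\delta\|Q\|_1=\langle Q-R,Q\rangle=\frac12\|Q-R\|^2$. The rest follows from $H\ge Q+E$, $\|H\|\le\|Q+E\|$ and $\langle Q,E\rangle=0$. □

**Rotation Coordinates.** If $A=-A^\top$ and the players start in the same state, their strategies always coincide. We then write $z^t$ for the common strategy, so that $\mathrm{Gap}(z^t)=2\max_j(Az^t)_j$. The Rock–Paper–Scissors matrix
$$B=\frac1{\sqrt3}\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}$$
rotates the plane $\mathbf 1^\perp$ by a right angle. Identify this plane isometrically with $\mathbb C$ so that $B$ acts as multiplication by $\mathrm i$. The *planar part* of a vector is the projection of its first three coordinates onto this plane.

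Let $\zeta_t,q_t,w_t$ be the planar parts of $R^t,Q^t,z^t$, and let $\eta_t=1/\|Q^t\|_1$. Suppose that $u^t$ has planar part $\mathrm iw_t$ and that the first three coordinates are not clipped by $[\cdot]_+$. Then
$$w_t=\eta_tq_t,\qquad q_t=\zeta_t+\mathrm iw_{t-1},\qquad \zeta_{t+1}=\lambda_t(\zeta_t+\mathrm iw_t). \tag{2}$$
The ratio $\mu_t=w_t/w_{t-1}$ therefore satisfies
$$\mu_{t+1}=\kappa_t\big[1+\mathrm i\eta_t(1+\lambda_t^{-1}-\mu_t^{-1})\big],\qquad \kappa_t=\lambda_t\eta_{t+1}/\eta_t. \tag{3}$$
For $\kappa_t=\lambda_t=1$, this is the map $F_\eta(\mu)=1+\mathrm i\eta(2-1/\mu)$. For $0<\eta\le1/2$, its fixed points have squared moduli $(1\pm\sqrt{1-4\eta^2})/2<1$. For $\eta>1/2$, they are
$$\omega_\pm(\eta)=\tfrac12+\mathrm i\Big(\eta\pm\sqrt{\eta^2-\tfrac14}\Big).$$
The point $\omega=\omega_+$ is attracting, with $F_\eta'(\omega)=\omega_-/\omega_+$. Its modulus increases with $\eta$ and equals one at $\eta_c=1/\sqrt3$, where $\omega=e^{\mathrm i\pi/3}$. At the uniform strategy on three actions, $\eta_c$ corresponds to the *critical regret norm* $S=1$.

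## 4 Last-Iterate Convergence for Arbitrary Schedules

**Theorem 4.1.** *For every matrix game, pair of anchors and positive schedule, there is $C<\infty$ such that, for all $T$,*
$$\sum_{t=1}^T\frac{\mathrm{Gap}(z^t)^2}{g_t^2}\le\frac{C}{\min_{t\le T}g_t^4}. \tag{4}$$
*If $\inf_tg_t>0$ and $\sum_tg_t^{-2}=\infty$, then $z^t$ converges to a Nash equilibrium.*

The proof is in Appendix A. The second statement covers $0\le\alpha\le1/2$. It also covers $\lambda_t=t^a/(t^a+1)$ for every $a>1$. For $-1/2<\alpha<0$, summing Eq. 4 over dyadic blocks gives $\sum_{t\le T}\mathrm{Gap}(z^t)^2=O(T^{2|\alpha|})$. Under mild discounting, the gap therefore tends to zero along a set of rounds of density one. We next show that the exceptional rounds cannot be removed.

## 5 Non-Convergence for Every Other Exponent

For $\theta,M,N>0$ and $b\in\mathbf 1^\perp\subset\mathbb R^3$, consider the skew-symmetric $5\times5$ matrix
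$$A=\begin{pmatrix}B&\theta\mathbf 1&N\mathbf 1+b\\-\theta\mathbf 1^\top&0&N-M-\theta\\-(N\mathbf 1+b)^\top&-(N-M-\theta)&0\end{pmatrix}. \tag{5}$$
The strategy $z^\star=(\frac13,\frac13,\frac13,0,0)$ satisfies $Az^\star=(0,0,0,-\theta,-N)$. Every optimal strategy is thus supported on the first three actions, and hence equals $z^\star$. Moreover, $z^\star$ strictly dominates action 4.

**Theorem 5.1.** *For every $\alpha\notin[0,1/2]$, the parameters in Eq. 5 can be chosen so that self-play from $R^1=0$ with uniform anchors behaves as follows.*

*(a) If $\alpha<0$, there is $\Lambda<\infty$ such that, for all large $T$, some round $t\in[T,\Lambda T]$ has $z_4^t\ge1/5$ and $\mathrm{Gap}(z^t)\ge2\theta/5$.*

*(b) If $\alpha>1/2$, then $\liminf_t\mathrm{Gap}(z^t)>0$.*

**Corollary 5.2.** *The last-iterate gap of Radial IREG-PRM$^+$ tends to zero in every matrix game if and only if $0\le\alpha\le1/2$.*

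*Proof Sketch for (a).* While the regret norm is large, the oscillation $w_t$ becomes exponentially small. Discounting then moves $\eta_t$ a fixed distance beyond $\eta_c$ before the oscillation recovers. When it does, the growth of the regret vector exceeds the margin $\theta$, and action 4 receives a small probability. This creates a large prediction error on action 5, although that action is not played. The prediction step transfers the resulting norm almost equally to actions 1–4. Action 4 now has probability close to $1/4$, the norm is large again, and the cycle repeats. Appendix B gives the full proof. □

Part (a) uses the correction $[Q+E]_+$ of Radial IREG-PRM$^+$. Zhang et al. (2026) instead add $E$ to the prediction before clipping. The proofs of Theorem 4.1 and of Theorem 6.1 below apply to both conventions.

## 6 A Sharp Threshold in Rock–Paper–Scissors

The game in Theorem 5.1 depends on $\alpha$. We now fix $A=B$ and examine small oscillations near the critical regret norm. Call a common state $(Q^{t_0},z^{t_0-1})$ of the two players *$r$-critical* if
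$$|S^{t_0}-1|<r,\qquad t_0^{-1/4}<|w_{t_0}|<r,\qquad|\mu_{t_0}-e^{\mathrm i\pi/3}|<r .$$
For every $t_0>r^{-4}$, these conditions define a nonempty open set of symmetric states, each with gap $O(r)$.

**Theorem 6.1** (Threshold and exact rates)**.** *Let $A=B$ and $\alpha=-\beta<0$. For every sufficiently small $r$, self-play from any $r$-critical state satisfies the following.*

*(a) If $\beta<1/10$, then as $T\to\infty$,*
$$\max_{T\le t\le2T}\mathrm{Gap}(z^t)=\Theta\big(T^{-(1-10\beta)/3}\big),\qquad \min_{T\le t\le2T}\mathrm{Gap}(z^t)=\exp\big[-\Theta\big(T^{(1+20\beta)/3}\big)\big].$$

*(b) If $\beta>1/10$, then $\mathrm{Gap}(z^t)\ge c_\beta$ for some $t>t_0$, where $c_\beta>0$ depends only on $\beta$.*

As $\beta\downarrow0$, the last-iterate exponent tends to $1/3$, so it stays away from the value $1/2$ suggested by a steady balance. Meanwhile, the best iterate converges faster than every polynomial.

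*Proof Sketch.* The dynamics reduce to $v=\log(\eta/\eta_c)$ and $X=|w|^2/2$, with leading increments $\Delta\log X\simeq3v$ and $\Delta v\simeq\beta/t-X+7vX$. This map multiplies area in the $(v,\log X)$-plane by about $1+10X$. Since $X$ averages to $\beta/t$, area grows like $t^{10\beta}$. A cycle with peak gap $h$ has width of order $h$ and depth of order $th^2$, which suggests $th^3\asymp t^{10\beta}$. Appendix C proves this using an explicit Lyapunov function. □

## 7 Conclusions

The exponents that give last-iterate convergence in all matrix games are exactly those in $[0,1/2]$. Every polynomial discount can sustain bursts of constant size, and Rock–Paper–Scissors has a stability threshold at $-1/10$. Theorem 6.1 is local and concerns symmetric play. It does not decide the endpoint $\alpha=-1/10$ or describe the trajectory after the escape in part (b). It also remains open whether schedules that tend to zero more slowly than every power preserve convergence.

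# A Proof of Theorem 4.1

A player who never activates stays at the anchor and observes only multiples of $\mathbf 1$. Such a player contributes nothing to the gap or to the regret. Sums over $i$ below range over the other players, and sums over $t$ begin after all of them are active. Let $\Sigma_t=\sum_i\sigma_i^t$ and $\underline g=\min_{t\le T}g_t\le1$.

**Step 1: Movement is bounded by the regret norms.** For an equilibrium $z^\star$, put $L_t=\sum_i\langle R_i^t,z_i^\star\rangle/g_t\in[0,\Sigma_t]$. Since $\sum_i\langle u_i^t,z_i^\star-z_i^t\rangle\ge0$, Eq. 1 gives $L_{t+1}-L_t\ge\sum_i\delta_i^t/g_t$.

Fix a player, and put $P_t=\|Q^t-R^t\|/g_t$ and $P_t'=\|H^t-Q^t\|/g_t$. Eq. 1 gives $P_t^2/\sigma^t\le C\delta^t/g_t$ and $P_t'^2/\sigma^{t+1}\le2(\sigma^{t+1}-\sigma^t)$. Hence
$$\sum_{t\le T}\Big(\frac{P_t^2}{\sigma^t}+\frac{P_t'^2}{\sigma^{t+1}}\Big)\le C\Sigma_{T+1}. \tag{6}$$
The $\ell_1$-normalizations of nonzero $h,q\in\mathbb R^d_+$ differ by at most $(1+\sqrt d)\|h-q\|/\|h\|$. Thus $\|z_i^t-z_i^{t-1}\|\le C(P_t+P'_{t-1})/\sigma^t$. As $\sigma^t$ is bounded below, $\sum_{t\le T}\|z^t-z^{t-1}\|^2\le C\Sigma_{T+1}$.

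**Step 2: The gap bound.** We have $\|E_i^t\|\le C\|z^t-z^{t-1}\|$. Eq. 1 now yields $\Sigma_{T+1}^2\le C+C\Sigma_{T+1}/\underline g^2$, so $\Sigma_{T+1}\le C/\underline g^2$. By Lemma 3.1, a player's best-response gap is at most $\|Q^t-R^t\|+2\|u^t-m^t\|$. The left side of Eq. 4 is therefore at most $C(1+\Sigma_{T+1}^2+\Sigma_{T+1}/\underline g^2)\le C/\underline g^4$.

**Step 3: Convergence.** Under the additional hypotheses, each $\sigma_i^t$ has a finite positive limit, and $P_t\to0$ by Eq. 6. By Eq. 4, a subsequence of $z^t$ tends to some equilibrium $z^\star$. For this equilibrium, $L_t$ is monotone and bounded, so $\sum_i\sigma_i^t\|z_i^\star\|-L_t$ converges. Its limit along the subsequence is zero. Hence the angle between $R_i^t$ and $z_i^\star$ tends to zero, and $z^t\to z^\star$. □

# B Proof of Theorem 5.1

### B.1 Structure of the Dynamics

Put $\pi_t=z_4^t$ and $\phi_t=M\pi_t-\langle b,w_t\rangle$. Adding a multiple of $\mathbf 1$ to a utility vector does not change the iterates. Modulo such multiples,
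$$u^1=(b/5,\,-M/5-\theta,\,-N+M/5),\qquad u^t=(\mathrm iw_t,\,-\theta,\,-N+\phi_t)\ \text{ if }z_5^t=0, \tag{7}$$
where the first entry represents three coordinates with mean zero.

**Lemma B.1.** *Fix $\alpha,\theta,M$ and $b\ne0$. For large $N$, we have $Q_5^t=0$ for all $t\ge2$. Moreover, $S^3\asymp N$, and both $\zeta_3$ and $q_3$ equal $3^\alpha b/5+O(1/N)$.*

*Proof.* Use the representatives in Eq. 7. If $-\gamma>R_5+\max_{j\le4}|m_j|$, then $Q_j>R_j+R_5$ for all $j\le4$, contradicting $\|Q\|=\|R\|$. So $R_5^t=O(1)$ implies $Q_5^t=[O(1)-N]_+=0$. Then $E^t=O(1)$ by Eq. 7, and $R_5^{t+1}\le\lambda_t\|E^t\|$ is bounded independently of $N$, $t$ and $R_5^t$. Induction starts from $R_5^2=0$.

The first four coordinates of $H^1=[A\mathbf 1/5]_+$ are $N/5+O(1)$. None of them is clipped in rounds 2 and 3, and $w_2=O(1/N)$. The remaining claims follow. □

For $t\ge3$, as long as the first three coordinates have not been clipped, write
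$$Q^t=(\ell_t\mathbf 1+q_t,\ f_t,\ 0),\qquad \xi_t=\ell_{t+1}-\lambda_t\ell_t,\qquad k_t=\langle \mathrm iw_{t-1},w_t\rangle .$$
Direct substitution gives
$$H^t=\big((\ell_t+k_t)\mathbf 1+\zeta_t+\mathrm iw_t,\ \ [f_t+k_t]_+,\ \ [\phi_t-\phi_{t-1}+k_t]_+\big), \tag{8}$$
$$f_{t+1}=\big[\lambda_t\max\{f_t,-k_t\}+\xi_t-\theta\big]_+,\qquad (S^t)^2=3\ell_t^2+|q_t|^2+f_t^2. \tag{9}$$
By Eq. 7, action 4 always earns less than the mean of the first three actions. Thus $f_t\le\ell_t$ by induction.

Let $Y_t=|\zeta_t|^2+|q_t|^2$. By Eq. 2, $|w_{t-1}|\le2\sqrt{Y_t}$ and $|k_t|\le2Y_t/S^t$. Computing $\ell_t$ and $q_t$ before clipping, we have $S^t\le2[\ell_t]_++|q_t|$. So if $S^t$ is bounded below and $Y_t/(S^t)^2$ is sufficiently small, then $\ell_t\ge0.4S^t$, the first three coordinates are not clipped in round $t$, and
$$\tfrac32S^t\le1/\eta_t\le2S^t. \tag{10}$$
The estimates below maintain these two conditions, so the absence of clipping holds inductively throughout.

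Finally, with $\rho_t=q_t/\zeta_t$ and $\nu_t=1+\mathrm i\eta_t\rho_t$, Eq. 2 becomes
$$\zeta_{t+1}=\lambda_t\nu_t\zeta_t,\qquad \rho_{t+1}=1+\frac{\mathrm i\eta_t\rho_t}{\lambda_t\nu_t},\qquad|\nu_t|^2=1-2\eta_t\,\mathrm{Im}\,\rho_t+\eta_t^2|\rho_t|^2. \tag{11}$$

### B.2 Exponents Above One Half

Take $\theta=M=|b|=1$ and $N$ large. Since $\sigma^t$ is nondecreasing, $\eta_t=O(1/(Ng_t))$. By induction, Eq. 11 gives $\rho_t=1+O(1/(Ng_t))$ and $|\nu_t|^2=1+O((Ng_t)^{-2})$. As $\sum_tg_t^{-2}<\infty$, we obtain $|\zeta_t|\asymp g_t$, and so $Y_t/(S^t)^2=O(N^{-2})$. By Eq. 1, $\sigma^t$ is bounded above. Hence $|w_t|$ is bounded away from zero. Since $\mathrm{Gap}(z^t)\ge2|w_t|/\sqrt6$, part (b) follows. □

### B.3 Negative Exponents

Let $\alpha=-\beta$. We choose parameters in the following order. Steps 2 and 3 fix numbers $U$ and $\bar\eta$ depending only on $\beta$. Step 4 fixes $|b|$ and an integer $n$, again depending only on $\beta$. We then take $\theta$ small, $M=\theta^{-4}$, and finally $N$ large.

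Constants $c,C$ are independent of $\theta$ and $N$, and those in exponents are also independent of $b$. We write $o(1)$ for quantities that become uniformly small when $\theta$ is taken small and then $N$ large.

**Lemma B.2** (Quiet rounds)**.** *There is $c_0>0$ such that, if $\eta_t\le\bar\eta$, $f_t=0$ and $Y_t\le c_0\theta S^t$, then $f_{t+1}=0$, and both $\kappa_t$ and $\sigma^{t+1}/\sigma^t$ equal $1+O(Y_t/(S^t)^2)$.*

*Proof.* Since $\pi_t=0\le\pi_{t-1}$, Eq. 8 gives $H_5^t=O(\sqrt{Y_t})$. Together with $\langle Q^t,E^t\rangle=0$, this yields $\|H^t\|^2=(S^t)^2+O(Y_t)$. Thus $3\ell_{t+1}^2\le\lambda_t^2(3\ell_t^2+CY_t)$, so $\xi_t+|k_t|\le CY_t/S^t$. For small $c_0$, Eq. 9 gives $f_{t+1}=0$. Finally, $|q_{t+1}|^2=O(Y_t)$, so $\ell_{t+1}^2=\lambda_t^2\ell_t^2+O(Y_t)$, while $\kappa_t=\lambda_t\ell_t/\ell_{t+1}$. □

Call $t\ge3$ a *reset round* if
$$S^t\ge\theta^{-2},\qquad\theta\le|\zeta_t|\le|b|,\qquad|\rho_t|\le5 .$$
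Round 3 is a reset round by Lemma B.1. We show that every reset round $t_1$ is followed by another.

**Step 1: The oscillation becomes exponentially small.** Let $K=100\cdot2^\beta$, and let $t_2$ be the first round after $t_1$ with $S^t<K$. On $[t_1,t_2)$ we have $\eta_t/\lambda_t\le0.01$. Eq. 11 gives $|\rho_t-1|\le0.011$ for $t_1+2\le t\le t_2$. For $t_1+3\le t\le t_2$, Eqs. 10 and 11 then give
$$\mathrm{Im}\,\rho_t\ge0.97\,\eta_{t-1}/\lambda_{t-1}\ge0.72\,\eta_t,\qquad\text{so}\qquad|\nu_t|^2\le1-\eta_t^2/3. \tag{12}$$
Thus $|\zeta_t|/g_t\le2|\zeta_{t_1}|/g_{t_1}$. Since $\sigma^t$ is nondecreasing, $Y_t/S^t\le C\theta^2$ and $|k_t|\le\theta/4$. Telescoping $|\zeta_t|^2$ also gives $\sum_tY_t/(S^t)^2\le C$ over this phase.

Whenever $f_{t+1}>0$, Eq. 9 yields $\ell_{t+1}-f_{t+1}\ge\lambda_t(\ell_t-f_t)+3\theta/4$. If $f$ is positive throughout $(t_1,t]$, it follows that
$$c\theta(t-t_1)\le S^t\le S^{t_1}+CM\sqrt{t-t_1}, \tag{13}$$
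where the upper bound uses Eq. 1. This cannot persist forever. Once $f$ vanishes, Lemma B.2 keeps it zero and keeps $\sigma^t$ within a constant factor. Hence $t_2<\infty$. If $S^{t_1}\le CM$, the same argument gives $t_2\le C_\theta t_1$.

Monotonicity of $\sigma^t$ gives $t_2\ge cN^{1/\beta}$ and $S^t\le2^\beta K$ on $[t_2/2,t_2]$. In particular, $t_1<t_2/2$. Eqs. 12 and 13 now show that
$$f_t=0,\qquad Y_t\le e^{-ct_2}\qquad(3t_2/4\le t\le t_2).$$

**Step 2: The step size passes the threshold.** For a small $U\le0.05$, let $t_3$ be the first round after $t_2$ with $\eta_t\ge\eta_c+2U$. We work inductively under the hypothesis $Y_t\le t^{-2}$. Lemma B.2 gives $f_t=0$ and $\kappa_t=1+O(t^{-2})$. Hence $\eta_t=(1+o(1))\eta_{t_2}(t/t_2)^\beta$. Since $1/(2K)\le\eta_{t_2}\le0.01$, this phase lasts at most $Ct_2$ rounds.

While $\eta_t\le0.52$, Eq. 3 is a linear recursion for $(w_t,w_{t-1})$. Its matrix is within $o(1)$ of the companion matrix of $\mu^2-(1+2\mathrm i\eta_t)\mu+\mathrm i\eta_t$. These companion matrices have spectral radius below one on the compact interval $[1/(2K),0.52]$, so some fixed power of each has norm at most $1/4$. Since $\eta_t$ varies slowly, the actual products over blocks of that length have norm at most $1/2$. Thus $|w_t|\le Ce^{-ct_2}$ in this range.

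We next show that the oscillation follows the mode $\omega_+$. Let $\mathcal C=\{\mu:\mathrm{Re}\,\mu+\mathrm{Im}\,\mu\ge1\}$. The real and imaginary parts of the bracket in Eq. 3 sum to
$$1+\eta_t\Big(1+\lambda_t^{-1}-\frac{\mathrm{Re}\,\mu_t+\mathrm{Im}\,\mu_t}{|\mu_t|^2}\Big).$$
The fraction is at most 2 when $\mu_t\in\mathcal C$. It is also at most 2 for $t=t_2$, because there $\mu_t=\kappa_{t-1}\nu_{t-1}\rho_t/\rho_{t-1}$ is within $0.1$ of 1. In either case the displayed quantity is at least $1+c/t$, which outweighs the error in $\kappa_t$. So $\mu_t\in\mathcal C$ for all $t>t_2$ in this phase.

For $\eta\in[0.51,0.52]$, the repelling fixed point $\omega_-$ of the Möbius map $F_\eta$ has positive distance from $\mathcal C$. The iterates of $F_\eta$ therefore converge to $\omega(\eta)$ uniformly on $\mathcal C$. Crossing this interval takes at least $ct_2$ rounds, so $\mu_t=\omega(\eta_t)+o(1)$ at its end. Moreover, $F_\eta$ contracts a fixed-size neighborhood of $\omega(\eta)$, uniformly on $[0.51,\bar\eta]$. From then on,
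$$\mu_t=\omega(\eta_t)+o(1)\quad\text{for as long as}\quad\kappa_{t-1}=1+o(1)\ \text{ and }\ 0.51\le\eta_t\le\bar\eta. \tag{14}$$
In particular, $|\mu_t|\le1+CU$ until $t_3$, so $|w_t|\le C\exp(-ct_2+CUt_2)$. Fix $U$ so small that the exponent is at most $-ct_2/2$. This verifies the hypothesis $Y_t\le t^{-2}$ through $t_3$.

Finally, $|\nu_t|\ge1/2$ in Step 1 and $|\mu_t|\ge1/2$ in this step. Therefore
$$|w_{t_3}|\ge c\,\theta\,t_3^{-\beta}2^{-t_3}\ge e^{-t_3}. \tag{15}$$

**Step 3: The oscillation returns.** Define $c_1>0$ by $1+2c_1=|\omega(\eta_c+U)|$, and set $\bar\eta=2(1+1/\log(1+c_1))^\beta$. Let $s$ be the first round after $t_3$ with $Y_s>c_0\theta S^s$.

Up to round $s$, and while $\eta_t\in[\eta_c+U,\bar\eta]$, Lemma B.2 and Eq. 14 give $|\mu_t|\ge1+c_1$. Here $Y_t\asymp|w_t|^2$, so geometric growth implies $\sum_tY_t=O(\theta)$. Hence $\eta_t=(1+o(1))\eta_{t_3}(t/t_3)^\beta$. By Eq. 15, this growth lasts at most $t_3/\log(1+c_1)$ rounds. Thus $\eta_t$ in fact stays in $[\eta_c+3U/2,\bar\eta/2]$, and
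$$s\le Ct_2,\qquad f_s=0,\qquad|w_s|^2\asymp\theta .$$

**Step 4: The increment $\xi_t$ exceeds $2\theta$ within $n$ rounds.** Fix $n$, and consider rounds $s\le t<s+n$ for as long as $\xi_t\le2\theta$. By induction, $|w_{t+1}|^2$, $k_t$ and $f_{t+1}$ are $O_n(\theta)$. Eq. 9 and $S^{t+1}\ge\lambda_tS^t$ also give $\xi_t\ge-O_n(\theta)$. So $\kappa_t=1+O_n(\theta)$, and both Eq. 14 and the growth of $w$ continue through round $t+1$.

In these rounds, $\ell_t\le1$ and $|q_{t+1}|\le2|w_{t+1}|$. Eqs. 1 and 9 give
$$(H_5^t)^2\le\lambda_t^{-2}(S^{t+1})^2-(S^t)^2\le C_1(\theta+|w_{t+1}|^2)$$
with an absolute constant $C_1$. By Eq. 8, $\phi_t-\phi_{t-1}\le C_2(\sqrt\theta+|w_t|)$, where $C_2$ depends only on $\bar\eta$. Put $C_3=C_2(1+c_1)/c_1$. Summing, and using $\pi_s=0\le\pi_t$, gives
$$-\langle b,w_t\rangle\le|b||w_s|+C_3\big(n\sqrt\theta+|w_t|\big). \tag{16}$$
Choose $|b|=4C_3$. By Eq. 14, $w_t$ turns through an angle in $[\pi/4,\pi/2]$ in each round. Among any eight consecutive rounds, one therefore has $-\langle b,w_t\rangle\ge|b||w_t|/2$. For that round, Eq. 16 gives $|w_t|\le4|w_s|+n\sqrt\theta\le Cn|w_s|$.

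Fix $n$ with $(1+c_1)^{n-8}>Cn$. Then $\xi_t\le2\theta$ cannot hold throughout $[s,s+n)$. Let $\tau$ be the first round in this interval with $\xi_\tau>2\theta$.

**Step 5: Round $\tau+2$ is a reset round.** Eq. 9 gives $f_{\tau+1}\ge\lambda_\tau f_\tau+\xi_\tau/2$. Hence
$$\pi_{\tau+1}\ge\frac{\lambda_\tau f_\tau+\xi_\tau/2}{\lambda_\tau(3\ell_\tau+f_\tau)+7\xi_\tau/2}\ge\pi_\tau+c\theta .$$
The last inequality holds because the fraction is a weighted average of $\pi_\tau=O(\theta)$ and $1/7$, with weight at least $c\theta$ on the latter. Since $w_\tau,w_{\tau+1}=O(\sqrt\theta)$, Eq. 8 gives $H_5^{\tau+1}\ge cM\theta=c\theta^{-3}$. Together with Eq. 1, this shows $\theta^{-2}\le S^{\tau+2}\le CM$.

Write $\omega=\omega(\eta_\tau)$. Eqs. 2 and 14 give
$$q_{\tau+1}/q_\tau=\omega+o(1),\qquad\zeta_{\tau+1}/q_\tau=\omega-\mathrm i\eta_\tau+o(1).$$
Both main terms have real part $1/2$ and argument in $[\pi/6,\pi/2)$. So $|\arg\rho_{\tau+1}|\le\pi/3+o(1)$. Whatever the value of $\eta_{\tau+1}\in(0,C]$, it follows that $0.4\le\cos(\arg\rho_{\tau+1})\le|\nu_{\tau+1}|\le C$. Eq. 11 now gives $|\zeta_{\tau+2}|\asymp\sqrt\theta$ and $|\rho_{\tau+2}|\le1+3.5/\lambda_{\tau+1}\le5$. Thus $\tau+2$ is a reset round.

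By Eq. 9, $\ell_t-f_t$ increases by at most $\theta$ per round. So $\ell_{\tau+2}-f_{\tau+2}\le2$, whereas $\ell_{\tau+2}\ge0.4\theta^{-2}$. Hence $\pi_{\tau+2}\ge1/5$. The first three actions have mean payoff $\theta\pi_{\tau+2}$, so the gap is at least $2\theta/5$.

Every reset round produced in this way has $S\le CM$. By Step 1, the next one occurs within a constant factor in time. This proves part (a). □

# C Proof of Theorem 6.1

Let $\Omega(v)=\omega(\eta_ce^v)$. Then $\mathrm{Re}\,\Omega=1/2$, $\Omega(0)=e^{\mathrm i\pi/3}$ and $\Omega'(0)=\mathrm i\sqrt3$. Hence $\log|\Omega(v)|^2=3v+av^2+O(|v|^3)$ for a constant $a$, whose value will cancel. Define
$$\varepsilon_t=-\log\lambda_t,\qquad v_t=\log(\eta_t/\eta_c),\qquad X_t=\tfrac12|w_t|^2,\qquad V_t=\varepsilon_t\log(1/X_t),$$
$$h_t^2=\tfrac32v_t^2+X_t+V_t,\qquad D_t=X_t+\varepsilon_t,\qquad d_t=\mu_t-\Omega(v_t+X_t).$$
Note that $\mathrm{Gap}(z^t)\asymp\sqrt{X_t}$.

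Fix a small $h_0$ depending on $\beta$, and take $r$ small in terms of $h_0$. In particular, $t_0>r^{-4}$ is large. Call round $t$ *admissible* if $t^{-3/4}\le h_t^2\le h_0^2$ and $|d_t|\le h_0$. In such a round there is no clipping, and $D_t\le h_t^2$. Initially, $h_{t_0}^2\ge t_0^{-1/2}/2$ and $h_{t_0}+|d_{t_0}|=O(r)$, so $t_0$ is admissible.

We work on the admissible interval starting at $t_0$, write $\Delta$ for forward differences, and often omit the index $t$.

**Step 1: Reduction to two variables.** The regret norm satisfies the exact identities
$$S^2=e^{-2v}(1+6X),\qquad(S^{t+1})^2=\lambda^2\big(S^2+2X|1-1/\mu|^2+3\langle \mathrm iw_{t-1},w_t\rangle^2\big).$$
Since $\mathrm{Re}\,\Omega=1/2$, we have $|1-1/\mu|^2=1+O(|d|)$. Also $X_{t+1}=O(X)$ by Eq. 2. Taking logarithms gives
$$\Delta v=\varepsilon-X(1+2v)+3\Delta X+O\big(X(h^2+|d|)\big). \tag{17}$$
Thus $\Delta v=O(D)$, and Eq. 3 gives $|\mu_{t+1}|=1+O(h+|d|)$. Hence $\Delta X=O(X(h+|d|))$ and
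$$\kappa=e^{\Delta v-\varepsilon}=1-X+O\big(X(h+|d|)\big).$$
Let $\chi=F'_{\eta_c}(\Omega(0))=e^{-\mathrm i\pi/6}/\sqrt3$. Since $\chi\,\Omega'(0)=\Omega(0)$, Taylor expansion gives
$$F_\eta(\mu)=\Omega(v)(1+X)+\chi d+O(h^3+h_0|d|).$$
Multiplication by $\kappa$ cancels the factor $1+X$. Consequently, up to errors $O(\varepsilon+h^3+h_0|d|)$, we have $\mu_{t+1}=\Omega(v)+\chi d$ and $v_{t+1}+X_{t+1}=v$. It follows that
$$|d_{t+1}|\le0.6|d|+C(\varepsilon+h^3), \tag{18}$$
$$\Delta\log X=3v+av^2+O(\varepsilon+h^3+|d|), \tag{19}$$
$$\Delta v=\varepsilon-X+7vX+O\big(X(h^2+|d|)\big), \tag{20}$$
where Eq. 20 comes from substituting Eq. 19 into Eq. 17.

**Step 2: The Lyapunov function.** Write $\approx$ for equality up to $O(D(h^3+\varepsilon\log t+|d|))$. We have $\varepsilon X\approx0$. We also have $XV\approx0$, because $X\log(1/X)\le D\log(1/\varepsilon)$. Using $\varepsilon_{t+1}/\varepsilon_t=1-\varepsilon/\beta+O(\varepsilon^2)$, Eqs. 19 and 20 give
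$$\begin{aligned}
\Delta(\tfrac32v^2)&\approx3v\varepsilon-3vX+21v^2X+\tfrac32X^2,&\qquad\Delta(vX)&\approx3v^2X-X^2,\\
\Delta X&\approx3vX+(a+\tfrac92)v^2X,&\Delta(v^3)&\approx3\varepsilon v^2-3v^2X,\\
\Delta V&\approx-3v\varepsilon-a\varepsilon v^2-\varepsilon V/\beta,&\Delta(vV)&\approx\varepsilon V-3\varepsilon v^2.
\end{aligned}$$
Define
$$\boxed{J=h^2+\tfrac32vX+\Big(10+\frac a3\Big)v^3+\Big(\frac{20}3+\frac1{3\beta}\Big)vV,}$$
so that $J=h^2(1+O(h))$. In $\Delta J$, the terms $v\varepsilon$, $vX$, $v^2X$ and $X^2$ cancel. What remains is
$$\Delta J\approx\frac23\Big(10-\frac1\beta\Big)\varepsilon\Big(\frac32v^2+V\Big)\approx-\frac{2p}{t}J,\qquad p=\frac{1-10\beta}3 .$$
The same expansions show that $h_{t+1}/h_t=1+O(h_0)$. Induction in Eq. 18 therefore gives
$$|d_t|\le C\big(r\,0.6^{t-t_0}+\varepsilon_t+h_t^3\big). \tag{21}$$
In particular, the condition $|d_t|\le h_0$ persists. Using $D\le h^2$ and $h^2\ge t^{-3/4}$, we conclude that
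$$\Delta\log J=-\frac{2p}t+O\big(D_t(h_t+t^{-1/5})+r\,0.6^{t-t_0}\big). \tag{22}$$

**Step 3: Growth or decay of $h_t$.** Let all rounds in $[t_0,t)$ be admissible, and let $t_0\le s<t$. Summing Eq. 20 gives
$$\sum_{j=s}^{t-1}X_j=(1+O(h_0))\,\beta\log(t/s)+O(h_0). \tag{23}$$
Summing Eq. 22 then yields
$$\big|\log(h_t/h_s)+p\log(t/s)\big|\le Ch_0\big(1+\log(t/s)\big). \tag{24}$$
Choose $h_0$ so that $Ch_0<\min\{|p|/2,1/24\}$. Since $p<1/3$, Eq. 24 gives $h_t^2\ge c\,t_0^{1/4}t^{-3/4}$. So admissibility can fail only through $h_t>h_0$.

If $\beta<1/10$, then $p>0$ and $h_t\le2h_{t_0}(t/t_0)^{-p/2}$. Every round is therefore admissible. By Eq. 23, $D_t$ has bounded sum on each dyadic block, so the errors in Eq. 22 are summable. Hence $t^ph_t$ converges to a positive limit.

If $\beta>1/10$, then $p<0$, and Eq. 24 forces a first round $t_e$ with $h_{t_e}>h_0$. Moreover, $t_e/t_0\to\infty$ as $r\to0$, and $h_t\asymp h_0$ on $[t_e/3,t_e]$.

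**Step 4: Peaks and troughs.** In case (a), let $T$ be any large integer. In case (b), let $T=\lfloor(t_e-1)/2\rfloor$. Put $h=h_T$. In both cases, $[T,2T]$ is admissible, $h_t\asymp h$ there, and $|d_t|=O(h^2)$ by Eq. 21. Also $Th^3/\log T$ is as large as we wish, since $Th^3\asymp T^{10\beta}$ in case (a) and $h\asymp h_0$ in case (b).

Divide $[T,2T]$ into three equal intervals. By Eq. 23, each contains a round with $X_t\ge c/T$.

Each also contains a round with $X_t<T^{-2}$. Otherwise, $V_t=O(T^{-1}\log T)=o(h^2)$ throughout that interval. By Eq. 23, only $O(h^{-2})$ of its rounds have $X_t\ge h_t^2/2$. So there are at least $cTh^2$ consecutive rounds with $|v_t|\ge h_t/2$. The sign of $v_t$ is constant on them, because $\Delta v=O(h^2)$. By Eq. 19, $\log X_t$ changes by at least $cTh^3$ over these rounds, contradicting $T^{-2}\le X_t\le1$.

It follows that $X_t$ has, in the interior of $[T,2T]$, a local maximum with $X_t\ge c/T$ and a local minimum with $X_t<T^{-2}$. At either extremum, Eq. 19 and $\Delta v=O(h^2)$ force $v_t=O(h^2)$. At the maximum, $V_t=o(h^2)$, so $X_t\ge h_t^2/2$. At the minimum, $X_t=o(h^2)$, so $V_t\ge h_t^2/2$. Since $X_t,V_t\le h_t^2$ in every round,
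$$\max_{T\le t\le2T}X_t\asymp h^2,\qquad\max_{T\le t\le2T}\log(1/X_t)\asymp Th^2 .$$
In case (a), substituting $h\asymp T^{-p}$ gives both rates, because $1-2p=(1+20\beta)/3$. In case (b), the first relation gives a round with gap at least $ch_0$, a constant depending only on $\beta$. □
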